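\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nD}[1]{\|#1\|_{D}}
\newcommand{\Stop}{\Sigma_{\mathrm{top}}}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\Ov}{Overlap}
\DeclareMathOperator{\Tr}{Tr}

\title{Wide Batch-Normalized ReLU Networks on Nearly Orthogonal Data\\
Can Learn Features Without Moving the Top Hessian Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
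The top Hessian subspace of a classifier is observed to change little during training. Liao and Kyrillidis asked whether this happens independently of how far the parameters move. We prove that it does for wide, fully connected ReLU networks of any fixed depth, with batch normalization before each ReLU, on nearly orthogonal inputs of nearly equal norm. Outside an exponentially small set of parameters, and provided the predictions are not saturated, the top-$(C-1)$ subspaces of the Hessian and of the gradient covariance and the span of the centered class gradients are all close to one explicit subspace. This subspace depends on neither the weights nor the data. With noisy labels, the conclusion holds along gradient flow up to a polynomial time horizon, and with high probability at any given time of Langevin-type training at a suitable vanishing temperature. In the long run such training makes the weights nearly orthogonal to their initial value, and it learns targets that the linearized network cannot express. The placement of the normalization matters. If the last features are centered in a one-hidden-layer network on whitened data, the long-run overlap with the initial top subspace tends to $0$. With two or more hidden layers and no normalization, it is asymptotically at most $3/4$.
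\end{abstract}

\section{Introduction}
Neural networks are easier to train than their nonconvexity suggests, and the structure of the Hessian is one proposed reason. For a classifier with $C$ classes, about $C$ eigenvalues stand out from the bulk \cite{sagun,papyan}. Gur-Ari, Roberts and Dyer \cite{gurari} observed that the span of the corresponding eigenvectors persists over long stretches of training. Slowly turning Hessian eigenvectors have since become a hypothesis of optimization theory, for example in the river-valley model \cite{wen}.

Liao and Kyrillidis \cite{lk} pointed out that a subspace is trivially stable when the parameters hardly move, and asked whether stabilization goes beyond this. In their experiments, the top-$(C-1)$ subspaces of the Hessian and of the gradient covariance both agree with the span of the centered class gradients. The picture breaks down in a network with batch normalization after the ReLU. Their theory bounds the speed of the class-gradient span by quantities measured along the trajectory. It leaves open why this span is the top subspace, why the outliers separate, and when stabilization fails.

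The idea that a nonzero mean activation creates outliers goes back to LeCun, Kanter and Solla \cite{lecun}, and we build on it. Karakida, Akaho and Amari \cite{kar19,kar21} developed it for the Fisher matrix of deep networks at random initialization. They also found that normalizing the hidden layers keeps the outliers, whereas normalizing the last layer suppresses them; see \cite{wu,kuhn} for related analyses of the Hessian. Results on trained models cover shallow networks of fixed width on Gaussian mixtures \cite{benarous} and optima of deep linear unconstrained-feature models \cite{garrod}. In the kernel regime \cite{jacot} the whole Jacobian is frozen, but the relative change of the parameters is small and no features are learned. To our knowledge, no previous theorem keeps the top subspace of a deep nonlinear network fixed while its weights and features change substantially.

We first ask \textit{whether the top subspace can stay still while the network changes}. For wide networks with normalization before each ReLU and nearly orthogonal inputs, it can. The reason is a difference in cost. At width $m$, learning a small teacher network requires an event of probability $e^{-O(m\log m)}$ under the initialization. For unsaturated predictions and polynomially small input correlations, moving the top subspace requires an event of probability $e^{-m^{1+\Omega(1)}}$. Training at an intermediate temperature reaches the first event and avoids the second.

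We then ask \textit{which part of the architecture is responsible}. The readout must see the mean activation, which creates the outliers. The hidden layers must not see it, or the outlier eigenvectors become tied to the weights. Our contributions are the following.
\begin{itemize}
\item For the networks and inputs above, with arbitrary labels and unsaturated predictions, we locate the outliers and identify all three subspaces of \cite{lk} with one fixed subspace (Theorem~\ref{thm:structure}).
\item We bound the deviation from this subspace along gradient flow and, uniformly in time, along Langevin-type training (Theorem~\ref{thm:training}). With noisy labels the deviation vanishes at large width, although ergodic training eventually forgets the initial weights and matches every bounded teacher network of fixed size (Theorem~\ref{thm:learning}).
\item We prove that stabilization in this global sense fails in a one-hidden-layer network with centered features on whitened data (Theorem~\ref{thm:centered}), and in unnormalized networks with at least two hidden layers on inputs of equal norm (Theorem~\ref{thm:plain}).
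\end{itemize}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\one$ for the all-ones vector. Eigenvalues $\lambda_k$ are in decreasing order. The symbol $\E$ without a subscript averages over the data, and a prime on a function of the data denotes its value at an independent sample. For such a function $u$, set
\[
\nD{u}=(\E\norm{u}^2)^{1/2},\qquad \Pi u=u-\E u,\qquad s(u)=\norm{\Cov u}^{1/2}.
\]
Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide constants depending only on the depth $L$, the number of classes $C$, and the normalization constant $\varepsilon$.

\section{Can the Top Subspace Stay Still While the Weights Move?}
The data $(x,y)$ follow a finitely supported distribution $D$ on $\R^d\times[C]$, for instance the uniform distribution on a training set. We assume that $\E x=0$ and that each class has positive mass $\pi_c$. The network has $L\ge1$ hidden layers of width $m\ge C\ge2$:
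\begin{equation}\label{eq:net}
h_0=x,\qquad z_l=W_l\,\Pi h_{l-1},\qquad h_l=\relu(N(z_l)),\qquad f=Ah_L,
\end{equation}
where $N(z)_j=z_j/\sqrt{\varepsilon+\E z_j^2}$ and $\varepsilon>0$. This is batch normalization with full-data statistics and without affine parameters. The parameter is $\theta=(W_1,\dots,W_L,A)\in\R^p$. It is initialized from $\gamma=\mathcal N(0,I/m)$, and the inputs are scaled so that $\norm{x}^2\approx m$. For $d=m$ this is the usual fan-in scaling. The inputs enter our positive results through the single number
\[
\tau=\frac{\norm{\E xx^\top}_F}{m}+\Big\|\frac{\norm{x}}{\sqrt m}-1\Big\|_D+\frac1{\sqrt m},
\]
which we assume to be at most $1$. The first term is the root mean square of $\langle x,x'\rangle/m$. Whitened inputs with $\norm x^2=m$ have $\tau=d^{-1/2}+m^{-1/2}$.

Let $\vp=\mathrm{softmax}(f)$ have entries $p_c$, and let $\cL(\theta)=-\E\log p_y$. Put $r=\vp-e_y$, $\Gamma=\mathrm{diag}(\vp)-\vp\vp^\top$ and $J=\partial f/\partial\theta$. As in automatic differentiation, derivatives pass through the batch statistics and hold the ReLU gates at their current values. They are ordinary derivatives wherever no preactivation vanishes. The Hessian is
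\[
H=F+S,\qquad F=\E[J^\top\Gamma J],\qquad S=\E\Big[\sum_c r_c\nabla^2f_c\Big].
\]
The per-sample gradient is $\hat g=J^\top r$, with mean $g$ and class means $g_c=\E[\hat g\mid y=c]$. As in \cite{lk}, define
\[
\Sigma=\Cov\hat g,\qquad \Stop=\sum_c\pi_c(g_c-g)(g_c-g)^\top .
\]
Let $P_H$ and $P_\Sigma$ project onto the top $C-1$ eigenvectors of $H$ and $\Sigma$, with ties broken by any measurable rule. Let $P_G$ project onto the span of the vectors $g_c-g$, which is the range of $\Stop$.

Our candidate for the top subspace is explicit. Define the isometry $U:\R^C\to\R^p$ by $Ua=(0,\dots,0,a\one^\top/\sqrt m)$, and let
\[
T_\star=\{Ua: a\perp\one\}.
\]
A step in $T_\star$ adds a constant to each row of the readout. With $P_\star$ the projector onto $T_\star$, we measure
\[
\Dev(\theta)=\max\big\{\norm{P_H-P_\star},\ \norm{P_\Sigma-P_\star},\ \norm{P_G-P_\star}\big\}.
\]
The overlap of two projectors of rank $C-1$ is $\Ov(P,Q)=\Tr(PQ)/(C-1)\ge1-\norm{P-Q}^2$. If $\Dev\le e<1$ at two parameters, then all six subspaces have pairwise overlap at least $1-4e^2$, however far apart the parameters are. This is the global form of stabilization that we study.

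\section{Structure of the Hessian and the Gradient Covariance Matrix}
Outliers can only be visible while the predictions retain some uncertainty. Let $M=\Cov(\E[r\mid y])$ be the between-class covariance of the residual, and put
\[
\kappa(\theta)=\min\{\lambda_{C-1}(\E\Gamma),\ \lambda_{C-1}(M)\}\le1 .
\]
Both matrices are $C\times C$ and annihilate $\one$. Lemma~\ref{lem:kappa} shows that $\kappa$ is always positive and bounds it in terms of the confusion between classes. We call the labels \textit{$\alpha$-noisy} if $\Pr(y=c\mid x)\ge\alpha>0$ for all $x$ and $c$, as happens under label smoothing. For such labels, an upper bound on the loss gives a lower bound on $\kappa$.

\begin{theorem}\label{thm:structure}
Consider the network \eqref{eq:net} with $\tau\le1$. There are a constant $\mu=\mu(L,\varepsilon)>0$ and a closed set $\cR\subset\R^p$, which does not depend on the labels, such that the following hold for every $R\ge0$. Put $\delta=(1+R)^L\sqrt\tau$.
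\begin{enumerate}
\item[(i)] $\gamma\{\theta:\dist(\theta,\cR)>R\}\le e^{-mR^2/2}$.
\item[(ii)] Suppose $\dist(\theta,\cR)\le R$ and $\delta\le1$. For each of the pairs $(X,X_0)=(H,\E\Gamma)$, $(\Sigma,\Cov r)$ and $(\Stop,M)$,
\[
\norm{X-\mu^2m\,UX_0U^\top}\lesssim m\delta,\qquad \max_{k\ge C}|\lambda_k(X)|\lesssim m\delta^2 .
\]
\item[(iii)] If $\dist(\theta,\cR)\le R$, then $\Dev(\theta)\lesssim\delta/\kappa(\theta)$.
\end{enumerate}
\end{theorem}

When $\delta\ll\kappa$, the Hessian therefore has exactly $C-1$ outliers, located at $(1+o(1))\mu^2m\,\lambda_k(\E\Gamma)$. They exceed the bulk by a factor at least of order $\kappa/\delta^2$.

The proof rests on one estimate. In operator norm, the Jacobian equals $\mu\sqrt m\,U^\top$ up to an error $O(\sqrt m\,\delta)$. The leading term is the mean activation, seen by the readout. No hidden layer contributes to it, because each one receives centered inputs. The three matrices weight this common term differently, which changes their eigenvalues but not their range.

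This explains the class-gradient identifier of \cite{lk} without any clustering of the classes, and the labels may be random. It also shows that the within-class covariance $\Sigma-\Stop$ need not be small. By part (ii) it equals $\mu^2m\,U\,\E[\Cov(r\mid y)]\,U^\top+O(m\delta)$, which has order $m$ once the predictions vary by a constant amount within a class.

\section{Stabilization Throughout Training}
\subsection{Gradient Flow and Langevin Dynamics}
By gradient flow we mean a solution of $\dot\theta\in-\partial\cL(\theta)$, where $\partial$ is the Clarke subdifferential. We also consider gradient flow with weight decay and noise,
\[
d\theta=-\Big(\nabla\cL(\theta)+\frac m\beta\theta\Big)dt+\sqrt{2/\beta}\,dB_t ,
\]
whose invariant law is $\nu\propto e^{-\beta\cL}\gamma$. Only this invariance matters to us. We call a Markov chain $(\theta_t)$ \textit{thermal training} if $\theta_0\sim\gamma$ and its transitions preserve $\nu$. We call it \textit{ergodic} if, for almost every $\theta_0$, the law of $\theta_t$ converges to $\nu$ in total variation. The Metropolis-adjusted discretization of the equation above is an ergodic example \cite{tierney}.

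\begin{theorem}\label{thm:training}
Consider the network \eqref{eq:net} with $\tau\le1$ and $\theta_0\sim\gamma$. Let $\Lambda\ge1$. Then $\Pr(\cL(\theta_0)>\Lambda)\lesssim1/\Lambda$, and the following hold.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-m/2}$, every $\theta\in\R^p$ satisfies
\[
\Dev(\theta)\lesssim(1+\norm{\theta-\theta_0})^L\sqrt\tau/\kappa(\theta).
\]
If also $\cL(\theta_0)\le\Lambda$, then gradient flow satisfies $\Dev(\theta_t)\lesssim(1+\Lambda t)^{L/2}\sqrt\tau/\kappa(\theta_t)$ for all $t\ge0$.
\item[(ii)] Consider thermal training and fix any time $t$. Outside an event of probability $e^{-m}+e^{-\beta}$, the condition $\cL(\theta_0)\le\Lambda$ implies
\[
\cL(\theta_t)\le\Lambda+1\qquad\text{and}\qquad \Dev(\theta_t)\lesssim(1+\beta\Lambda/m)^{L/2}\sqrt\tau/\kappa(\theta_t).
\]
\item[(iii)] If the labels are $\alpha$-noisy, then $\kappa(\theta_t)\ge\alpha^2e^{-4(\Lambda+1)/\alpha}/(4C)$ in both cases.
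\end{enumerate}
\end{theorem}

The first bound in (i) applies to every optimizer. For noisy labels, the second keeps gradient flow near $T_\star$ for all $t\ll\tau^{-1/L}$. The bound in (ii) contains neither the time nor the distance traveled. Its proof uses a comparison with the invariant law that Harel et al.\ \cite{harel} used to bound the generalization error.

\subsection{The Weights Move and Features Are Learned}
The next theorem shows that the stability in Theorem~\ref{thm:training}(ii) is not caused by a small parameter change or by a kernel regime.

\begin{theorem}\label{thm:learning}
Fix $L,C,\varepsilon$ and $a,\alpha>0$, and let $m\to\infty$. Assume that $d\le m$, $\tau\le m^{-a}$ and the labels are $\alpha$-noisy. Train the network \eqref{eq:net} by ergodic thermal training with $\beta=m\log^2m$.
\begin{enumerate}
\item[(i)] \textbf{The subspace is frozen.} For any deterministic set of at most $e^{m/2}$ times, with probability $1-o(1)$ we have $\Dev(\theta_t)\le m^{-a/3}$ at all of them.
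\item[(ii)] \textbf{The weights are replaced.} The expectation of $\cos^2\angle(\theta_0,\theta_t)$ tends to $1/p$ as $t\to\infty$.
\item[(iii)] \textbf{Small teachers are learned.} Fix $k$ and $B$. Let $\cL_*$ be the least loss of a network \eqref{eq:net} of depth $L$, width $k$ and parameter norm at most $B$. There is $K=K(k,B,L,C,\varepsilon)$ such that, for large $m$,
\[
\lim_{t\to\infty}\Pr\big(\cL(\theta_t)>\cL_*+K/\log m\big)\le e^{-m}.
\]
\item[(iv)] \textbf{This goes beyond the linearized network.} Let $x$ be uniform on $\{\pm1\}^m$. Let the binary label be the parity $\chi_I(x)=\prod_{i\in I}x_i$ of a set $I$ of four coordinates, flipped with probability $\alpha<1/2$. Then (i)--(iii) hold with $a=1/3$ and $\cL_*$ equal to the Bayes loss. In contrast, for every $\theta_0$ and all but an $O(1/m)$ fraction of the sets $I$, every logit difference $\varphi$ of the network linearized at $\theta_0$ satisfies $|\E[\varphi\chi_I]|\le m^{-1/2}\nD{\varphi}$.
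\end{enumerate}
\end{theorem}

We do not bound the time needed in (ii)--(iv). Part (i) holds at whatever time they take effect.

\subsection{When the Top Subspace Fails to Stabilize}
For ergodic thermal training at any temperature, the pair $(\theta_0,\theta_t)$ converges to an independent pair. Hence, for each architecture below,
\begin{equation}\label{eq:omega}
\lim_{t\to\infty}\E_{\theta_0,\theta_t}\Ov\big(P_H(\theta_0),P_H(\theta_t)\big)\le\omega:=\sup_Q\E_{\theta_0\sim\gamma}\Ov\big(P_H(\theta_0),Q\big),
\end{equation}
where $Q$ ranges over deterministic projectors of rank $C-1$. In Theorem~\ref{thm:learning} the left side tends to $1$. We now change the centering in two ways.

The unstable network in \cite{lk} applies batch normalization after the ReLU. To isolate the centering that this performs, we hide the mean activation from the readout.

\begin{theorem}\label{thm:centered}
Replace the readout in \eqref{eq:net} by $f=A\,\Pi h_L$. The labels are arbitrary.
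\begin{enumerate}
\item[(i)] At any depth, if $\tau\le1$ and $\dist(\theta,\cR)\le R$, then $\norm H+\norm\Sigma\lesssim m\delta^2$, with $\delta$ as in Theorem~\ref{thm:structure}.
\item[(ii)] Let $L=1$, $\norm x^2=m$ and $\E xx^\top=(m/d)I$. Let $d\to\infty$ and $m/d^2\to\infty$. Then $\omega\to0$. Moreover, for every $\zeta>0$ there is $c>0$ such that, for large $d$, with probability at least $1-\zeta$ over $\theta\sim\gamma$,
\[
cm/d\le\lambda_{\lceil cd\rceil}(H)\le\lambda_1(H)\le m/(cd).
\]
\end{enumerate}
\end{theorem}

Thus the gap and the stabilization disappear together, as they do in the experiments of \cite{lk}. The opposite change exposes the hidden layers to the mean activation.

\begin{theorem}\label{thm:plain}
Consider the unnormalized network $h_l=\relu(W_lh_{l-1})$, $f=Ah_L$, with fixed $L\ge2$ and $C$. For any data with $\norm x^2=m$, we have $\limsup_{m\to\infty}\omega\le3/4$.
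\end{theorem}

The proof shows that each top eigenvector has asymptotically at least a quarter of its squared norm in the hidden layers. That part is nearly orthogonal to any fixed vector. This does not contradict the slow change between consecutive checkpoints that \cite{lk} measured in unnormalized networks. It shows that the subspace of such a network does not survive a full change of the weights.

\section{Conclusion}
For wide networks with normalization before each ReLU, nearly orthogonal inputs and noisy labels, we proved that the top Hessian subspace can remain fixed while the weights are replaced and features are learned. The same subspace is the top subspace of the gradient covariance and the span of the centered class gradients. We also showed that centering the readout, or removing the normalization, can destroy this form of stability.

Several questions remain: $i)$ a bound on the displacement of plain mini-batch SGD, which we cover only through Theorem~\ref{thm:training}(i); $ii)$ convolutional layers, mini-batch statistics and trainable affine parameters; and $iii)$ the terminal phase on noiseless labels, where $\kappa$ tends to zero and our bounds become vacuous.

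\appendix

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}
\begin{proof}
Put $\sigma=\sqrt{\tau m}\ge1$. We repeatedly use the elementary bounds
\[
\nD{V\Pi u}\le\norm V_F\,s(u),\qquad \nD{V\Pi u}\le\norm V\nD u,\qquad s(u)\le s(w)+\nD{u-w}.
\]
Let $\cR$ and $\mu$ be given by Lemma~\ref{lem:init}, so that $\gamma(\cR)\ge1/2$. By Gaussian isoperimetry \cite{borell}, the $t$-neighborhood of a closed set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$. Taking $t=R\sqrt m$ proves (i).

Now let $\theta^\circ\in\cR$ and $\norm{\theta-\theta^\circ}\le R$. The matrices $W_2,\dots,W_L,A$ then have operator norm $O(1+R)$. The operator norm of $W_1$ will not be needed, because the input is never perturbed.

\textit{Step 1: the features.} Let $\Delta_l=\nD{h_l-h_l^\circ}$, so that $\Delta_0=0$. We have
\[
z_l-z_l^\circ=W_l\Pi(h_{l-1}-h_{l-1}^\circ)+(W_l-W_l^\circ)\Pi h_{l-1}^\circ .
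\]
Lemma~\ref{lem:norm} and $s(h_{l-1}^\circ)\lesssim\sigma$ give $\Delta_l\lesssim(1+R)\Delta_{l-1}+R\sigma$. Hence $\Delta_l\lesssim(1+R)^l\sigma$, and therefore
\begin{equation}\label{eq:feat}
s(h_l)\lesssim(1+R)^l\sigma,\qquad \norm{\E h_L-\mu\one}\lesssim(1+R)^L\sigma=\sqrt m\,\delta .
\end{equation}

\textit{Step 2: first derivatives.} Fix a unit direction $v=(V_1,\dots,V_L,V_A)$ and denote derivatives along $v$ by dots. Let $G_l$ be the diagonal matrix of gates. Then $\dot h_0=0$ and
\[
\dot z_l=V_l\Pi h_{l-1}+W_l\Pi\dot h_{l-1},\qquad \dot h_l=G_l\,dN(z_l)[\dot z_l].
\]
By \eqref{eq:feat} and induction, $\nD{\dot z_l}+\nD{\dot h_l}\lesssim(1+R)^{l-1}\sigma$. Next,
\[
Jv=\mu V_A\one+V_A(\E h_L-\mu\one)+V_A\Pi h_L+A\dot h_L .
\]
Since $V_A\one=\sqrt m\,U^\top v$, we obtain the main estimate
\begin{equation}\label{eq:key}
\nD{Jv-\mu\sqrt m\,U^\top v}\lesssim\sqrt m\,\delta .
\end{equation}

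\textit{Step 3: second derivatives.} We have $\ddot h_0=0$ and
\[
\ddot z_l=2V_l\Pi\dot h_{l-1}+W_l\Pi\ddot h_{l-1},\qquad
\ddot h_l=G_l\big(dN(z_l)[\ddot z_l]+d^2N(z_l)[\dot z_l,\dot z_l]\big).
\]
Lemma~\ref{lem:norm} gives $\nD{\ddot h_l}\lesssim\nD{\dot h_{l-1}}+(1+R)\nD{\ddot h_{l-1}}+\nD{\dot z_l}^2$. As $\sigma\ge1$, induction yields $\nD{\ddot h_l}\lesssim(1+R)^{2l-2}\sigma^2$. Thus $\ddot f=2V_A\dot h_L+A\ddot h_L$ satisfies $\nD{\ddot f}\lesssim m\delta^2$. Since $v^\top Sv=\E\langle r,\ddot f\rangle$ and $\norm r\le\sqrt2$, it follows that $\norm S\lesssim m\delta^2$.

\textit{Step 4: the three matrices.} Their quadratic forms are
\[
v^\top Fv=\E\langle Jv,\Gamma Jv\rangle,\qquad v^\top\Sigma v=\Var\langle r,Jv\rangle,\qquad v^\top\Stop v=\Var\big(\E[\langle r,Jv\rangle\mid y]\big).
\]
Each is a positive semidefinite quadratic form in the function $Jv$, bounded by $2\nD{Jv}^2$. On the constant function $b=\mu\sqrt m\,U^\top v$ they take the values $b^\top X_0b$, with $X_0=\E\Gamma$, $\Cov r$ and $M$ respectively. By \eqref{eq:key}, replacing $Jv$ by $b$ changes each form by $O(m\delta+m\delta^2)$. Together with Step 3, this proves the first bound in (ii).

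If $v\perp T_\star$, then $b$ is a multiple of $\one$, so $\Gamma b=0$ and $\langle r,b\rangle=0$. All three forms are then $O(m\delta^2)$. The Courant--Fischer theorem and $H\succeq-\norm SI$ give the second bound in (ii).

Part (iii) is trivial if $\delta\ge c\kappa$ for a small constant $c$, since $\Dev\le1$. Assume otherwise. Because $\Cov r\succeq M$, each matrix $\mu^2m\,UX_0U^\top$ has range $T_\star$ and nonzero eigenvalues at least $\mu^2m\kappa$. We use the Davis--Kahan theorem in the form of \cite{yws}: if a symmetric matrix has gap $\lambda_k-\lambda_{k+1}>0$, a symmetric perturbation $E$ moves its top-$k$ projector by at most $2\sqrt k\,\norm E/(\lambda_k-\lambda_{k+1})$. This bounds the deviation of all three top projectors by $O(\delta/\kappa)$. Finally, $\Stop$ has rank at most $C-1$, and it has $C-1$ positive eigenvalues by (ii). Its top projector is therefore $P_G$.
\end{proof}

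\section{Proof of Theorem~\ref{thm:training}}
\begin{proof}
Cross-entropy is $\sqrt2$-Lipschitz in the logits, so $\cL\le\log C+\sqrt2\nD f$. Normalization gives $\nD{h_L}^2\le m$, hence $\E_\gamma\nD f^2\le C$. Markov's inequality bounds $\Pr(\cL(\theta_0)>\Lambda)$.

(i) By Theorem~\ref{thm:structure}(i), $\dist(\theta_0,\cR)\le1$ with probability at least $1-e^{-m/2}$. Apply Theorem~\ref{thm:structure}(iii) with $R=1+\norm{\theta-\theta_0}$. The loss is locally Lipschitz and definable in the real exponential field. For such functions, gradient flow satisfies $\frac d{dt}\cL(\theta_t)=-\norm{\dot\theta_t}^2$ almost everywhere \cite{davis}. Since $\cL\ge0$, Cauchy--Schwarz gives $\norm{\theta_t-\theta_0}^2\le t\Lambda$.

(ii) The law of $\theta_0$, restricted to $\{\cL\le\Lambda\}$, is dominated by the measure $e^{\beta(\Lambda-\cL)}\gamma$. This measure is a multiple of $\nu$, so the transitions preserve it. They also preserve domination. Hence, for every measurable set $Y$ and every $t$,
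\[
\Pr\big(\cL(\theta_0)\le\Lambda,\ \theta_t\in Y\big)\le\int_Ye^{\beta(\Lambda-\cL)}\,d\gamma .
\]
For $Y=\{\cL>\Lambda+1\}$ the right side is at most $e^{-\beta}$. For $Y=\{\dist(\cdot,\cR)>R\}$ with $R^2=2+2\beta\Lambda/m$, it is at most $e^{\beta\Lambda-mR^2/2}=e^{-m}$. Now apply Theorem~\ref{thm:structure}(iii).

(iii) In both cases $\cL(\theta_t)\le\Lambda+1$, so Lemma~\ref{lem:kappa} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:learning}}
\begin{proof}
(i) Take $\Lambda=\log\log m$ in Theorem~\ref{thm:training} and use a union bound. The failure probability is at most $O(1/\Lambda)+e^{m/2}(e^{-m}+e^{-\beta})=o(1)$. On the complement, $\Dev(\theta_t)$ is at most $m^{-a/2}$ times a fixed power of $\log m$.

(ii) The pair $(\theta_0,\theta_t)$ converges in total variation to $\gamma\otimes\nu$. Under $\gamma$ the direction of $\theta_0$ is uniform on the sphere, so its squared cosine with an independent vector has mean $1/p$.

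(iii) In this part constants may also depend on $k$ and $B$. Let $\theta^*$ be a width-$k$ network attaining $\cL_*$, and pad its rows with zeros. Let $Y$ be the set of $\theta$ for which the first $k$ rows of every $W_l$, and all rows of $A$, are entrywise within $m^{-2}$ of the padded rows of $\theta^*$. The other rows are unrestricted.

For $\theta\in Y$, let $\Delta_l$ be the $\nD\cdot$-distance between the first $k$ features of layer $l$ and the features of $\theta^*$. The constrained rows of each layer differ from their targets by $O(m^{-3/2})$ in Frobenius norm, and $\nD{h_{l-1}}\le2\sqrt m$. Normalization acts on each neuron separately, so Lemma~\ref{lem:norm} gives $\Delta_l\lesssim\Delta_{l-1}+1/m$. The same computation for the readout gives $\nD{f-f^*}\lesssim1/m$. Thus $\cL\le\cL_*+O(1/m)$ on $Y$.

The set $Y$ constrains at most $(kL+C)m$ entries. An entry with target $w$ meets its constraint with probability at least $m^{-2}\exp(-mw^2-m^{-3})$. Hence $\gamma(Y)\ge e^{-K_0m\log m}$ for some constant $K_0$. Bounding the normalizing constant of $\nu$ below by the integral over $Y$ gives
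\[
\nu\big(\cL>\cL_*+K/\log m\big)\le\exp\big(-\beta K/\log m+O(\beta/m)+K_0m\log m\big).
\]
This is at most $e^{-m}$ for $K=K_0+1$ and large $m$. Ergodicity completes the proof.

(iv) Here $\tau=2m^{-1/2}\le m^{-1/3}$ for large $m$. For $u\in\{\pm1\}^4$, let $\chi(u)$ be the product of its entries. Substituting $u\mapsto u\odot x_I$ gives
\[
\sum_u\chi(u)\relu\langle u,x_I\rangle=\chi_I(x)\sum_u\chi(u)\relu\langle u,\one\rangle=(4-4\cdot2)\chi_I(x)=-4\chi_I(x).
\]
So $\chi_I$ is a linear combination of $16$ first-layer features, all with the same normalizer $\sqrt{\varepsilon+4}$. It has mean zero, so centering does not affect it. Each later layer passes it on through two neurons with preactivations $\pm\chi_I$. The readout then produces the Bayes logits $\pm\frac12\log\frac{1-\alpha}\alpha\,\chi_I$. This teacher has width $16$ and norm bounded in terms of $L,\varepsilon,\alpha$.

The last claim is the standard dimension argument for parities (compare \cite{dm}). The logit differences of the linearized network lie in a function space of dimension at most $p+1=O(m^2)$, which does not depend on $I$. The $\chi_I$ are orthonormal, so the squared norms of their projections onto this space sum to at most $p+1$. At most $O(m^3)$ of the $\binom m4$ projections can have squared norm above $1/m$.
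\end{proof}

\section{Proof of Theorem~\ref{thm:centered}}
In this appendix and the next, $O_P$ and $o_P$ refer to $\theta\sim\gamma$. We argue along arbitrary sequences of data distributions and deterministic projectors $Q$, which gives the supremum in \eqref{eq:omega}. The function $k(t)=\sum_na_nt^n$ is defined in Appendix~\ref{app:aux}.

\begin{proof}
(i) Now $Jv=V_A\Pi h_L+A\Pi\dot h_L$ and $\ddot f=2V_A\Pi\dot h_L+A\Pi\ddot h_L$. Steps 1--3 of Appendix~\ref{app:structure} give $\nD{Jv}^2+\nD{\ddot f}\lesssim m\delta^2$ for unit $v$, which proves the claim.

(ii) Put $\sigma^2=m/d=s(x)^2$. Write $w_j$ for the rows of $W=W_1$ and $A_j$ for the columns of $A$. The features are $h_j=\relu\langle w_j,x\rangle/\rho_j$, where $\rho_j^2=\varepsilon+\sigma^2\norm{w_j}^2$. They are independent across $j$.

\textit{The matrix $S$.} For unit $v$ we have $\nD{\dot z}+\nD{\dot h}\lesssim\sigma$ and $\ddot z=0$. By Lemma~\ref{lem:norm},
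\[
\nD{\ddot f}\lesssim\sigma+\sum_j\norm{A_j}\nD{\dot z_j}^2\lesssim\sigma+\sigma^2\max_j\norm{A_j}.
\]
Since $\sigma\to\infty$ and $\max_j\norm{A_j}=o_P(1)$, we get $\norm S=o_P(\sigma^2)$.

\textit{Upper bound.} By rotation invariance, $\E_W\langle h,h'\rangle=c_1m\,k(t)$, where $t=\langle x,x'\rangle/m$ and $c_1\le1$. The fluctuation of $\langle h,h'\rangle$ around this mean has $L^2(D\otimes D)$-norm $O_P(\sqrt m)$. The number $s(h)^2$ is the norm of the integral operator with kernel $\langle h,h'\rangle$, compressed to mean-zero functions. The constant term of $k$ does not contribute to it. The kernel $t$ has operator norm $1/d$ and unit diagonal, so by the Schur product theorem every $t^n$ with $n\ge1$ has operator norm at most $1/d$. Hence $s(h)^2\le m/d+O_P(\sqrt m)=O_P(\sigma^2)$. It follows that $\norm F=O_P(\sigma^2)$, and so $\lambda_1(H)=O_P(\sigma^2)$.

\textit{Lower bound.} Fix a unit vector $e\perp\one$ in $\R^C$, and put $\phi=e^\top\Gamma e\in[0,1]$. Since $\nD f=O_P(1)$, with probability at least $1-\zeta/2$ the logits are bounded by a constant on half of the data. Then $\E\phi\ge c'$ for some $c'=c'(\zeta)>0$. The matrix $\E[\phi\,xx^\top]$ has norm at most $\sigma^2$ and trace at least $c'd\sigma^2$. It is therefore at least $c'\sigma^2/2$ on a subspace $Z\subset\R^d$ of dimension at least $c'd/2$.

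By symmetry of $w_j$,
\[
\E_W[W^\top\Pi h]=c_0x,\qquad c_0=\tfrac12\E_W\big[\sigma^2\norm{w_1}^2/\rho_1\big]\to\frac1{2\sqrt{\varepsilon+1}} .
\]
By independence and $\nD{\Pi h_j}\le1$,
\[
\E_W\nD{W^\top\Pi h-c_0x}^2\le m\,\E_W\norm{w_1}^2=d=o(\sigma^2).
\]
For unit $u\in Z$, take the readout direction $V_A=e(Wu)^\top$. Its norm is at most $\norm W$, which is at most $3$ with probability $1-o(1)$. The quadratic form of $F$ in this direction is $\E[\phi\,\langle u,W^\top\Pi h\rangle^2]$. Its square root is at least $c_0\sigma\sqrt{c'/2}-o_P(\sigma)$, uniformly in $u$. Courant--Fischer and $\norm S=o_P(\sigma^2)$ now give the lower bound on $\lambda_{\lceil cd\rceil}(H)$.

\textit{The overlap.} Let $v$ be a deterministic unit vector. Since $A$ is independent of $\dot h$, we have $\E_\gamma\nD{A\Pi\dot h}^2\lesssim\sigma^2/m\le1$. Since $\norm x$ is constant, $\E_Wh_j(x)$ does not depend on $x$. The variables $\Pi h_j(x)$ are thus independent with mean zero, and $\E_\gamma\nD{V_A\Pi h}^2\le1$. Hence $v^\top Fv=O_P(1)$. Using $H\succeq-\norm SI$,
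\[
\lambda_{C-1}(H)\norm{P_Hv}^2\le v^\top Hv+\norm S\le v^\top Fv+2\norm S=o_P(\sigma^2).
\]
The lower bound on the eigenvalues gives $\norm{P_Hv}=o_P(1)$. Summing over an orthonormal basis of the range of $Q$ shows that the overlap tends to $0$ in probability. It is bounded, so it also tends to $0$ in mean.
\end{proof}

\section{Proof of Theorem~\ref{thm:plain}}
\begin{proof}
\textit{Orders of magnitude.} The matrices $W_2,\dots,W_L,A$ have norm $O_P(1)$, and $\nD{h_l}=O_P(\sqrt m)$. Differentiating layer by layer as in Appendix~\ref{app:structure}, now without $N$ and $\Pi$, gives $\nD{\dot h_l}+\nD{\ddot h_l}=O_P(\sqrt m)$ uniformly over unit directions. So $J$ has norm $O_P(\sqrt m)$ as a map into $L^2(D)$, and $\norm S=O_P(\sqrt m)$.

Given the previous layer, the coordinates of $h_l(x)$ are independent and identically distributed. Hence, uniformly in $x$ and up to errors $O(1)$ in $L^2(\gamma)$,
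\begin{equation}\label{eq:lln}
\norm{h_l}=2^{-l/2}\sqrt m,\qquad \langle\one,h_l\rangle/\sqrt m=\norm{h_l}/\sqrt\pi\qquad(l\ge1).
\end{equation}
Also $\nD f=O_P(1)$. For $v=Ue$ with $e\perp\one$, we have $Jv=e\langle\one,h_L\rangle/\sqrt m$. On half of the data the logits are $O_P(1)$ and $\langle\one,h_L\rangle\gtrsim m$. So $F$ has order $m$ on $T_\star$, and $\lambda_{C-1}(H)/m$ is bounded away from zero in probability.

\textit{Comparing two layers.} Put $u=h_{L-1}$, and let $t$ be the cosine between $u$ and $u'$ (zero if either vanishes). For $\psi\in L^2(D;\R^C)$, the $A$-block and the $W_L$-block of $\E[J^\top\psi]$ have squared norms
\[
n_A=\E\big[\langle\psi,\psi'\rangle\langle h_L,h_L'\rangle\big],\qquad
n_W=\E\big[\psi^\top AG_LG_L'A^\top\psi'\,\langle u,u'\rangle\big].
\]
Conditionally on $u$, each of the two kernels is a sum of $m$ independent terms. Their means are $\norm u\norm{u'}k(t)$ and $\norm u\norm{u'}\,t\frac{dk}{dt}(t)\,I$. Each entry has variance at most $3\norm u^2\norm{u'}^2/m$. So the kernels differ from their means by $O_P(\sqrt m)$ in $L^2(D\otimes D)$.

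Put $Q_n=\E[\langle\psi,\psi'\rangle\norm u\norm{u'}t^n]$, which is nonnegative by the Schur product theorem. Uniformly in $\psi$, and up to errors $O_P(\sqrt m)\nD\psi^2$, we have
\[
n_A=\sum_{n\ge0}a_nQ_n,\qquad n_W=\sum_{n\ge1}n\,a_nQ_n,\qquad
Q_1=\norm{\E\psi u^\top}_F^2\ge\frac{\norm{\E[\psi\langle\one,u\rangle]}^2}m=\frac{Q_0}\pi .
\]
The last equality uses \eqref{eq:lln} for $l=L-1$, which is where $L\ge2$ is needed. Since $a_0\pi=2a_1$, we conclude that
\begin{equation}\label{eq:three}
n_A\le3n_W+O_P(\sqrt m)\nD\psi^2 .
\end{equation}

\textit{The eigenvectors.} Let $v$ be one of the top $C-1$ unit eigenvectors, with eigenvalue $\lambda$ and readout part $v^A$. Put $\psi=\Gamma Jv$, so that $\nD\psi=O_P(\sqrt m)$ and
\[
\lambda v=\E[J^\top\psi]+Sv .
\]
Dividing \eqref{eq:three} by $\lambda^2$ gives $\norm{v^A}^2\le3(1-\norm{v^A}^2)+o_P(1)$. Thus $\norm{v^A}^2\le3/4+o_P(1)$.

Let $w$ be a deterministic vector of norm at most $1$, supported on the hidden layers. Then $Jw=A\dot h_L$ with $A$ independent of $\dot h_L$, so $\nD{Jw}=O_P(1)$. Hence
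\[
\lambda\langle w,v\rangle=\E\langle Jw,\psi\rangle+w^\top Sv=O_P(\sqrt m),
\]
and $\langle w,v\rangle=o_P(1)$. Apply this to the hidden parts of an orthonormal basis of the range of $Q$. We obtain $\norm{Qv}^2=\norm{Qv^A}^2+o_P(1)\le3/4+o_P(1)$. Averaging over the $C-1$ eigenvectors and taking expectations finishes the proof.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
For standard Gaussians $\xi_1,\xi_2$ with correlation $t$, let $k(t)$ be the expectation of $\relu(\xi_1)\relu(\xi_2)$. The Hermite expansion \cite{dfs} gives
\[
k(t)=\sum_{n\ge0}a_nt^n,\quad a_n\ge0,\quad a_0=\frac1{2\pi},\quad a_1=\frac14,\quad \sum_na_n=\frac12,\quad \frac{dk}{dt}=\Pr(\xi_1>0,\xi_2>0).
\]

\begin{lemma}\label{lem:norm}
In the norm $\nD\cdot$, the map $N$ is $\varepsilon^{-1/2}$-Lipschitz, and $\nD{d^2N(z)[u,u]}\le6\varepsilon^{-1}\nD u^2$. Both bounds hold for a single neuron and for a whole layer.
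\end{lemma}
\begin{proof}
For a single neuron, put $\rho^2=\varepsilon+\nD z^2$. Then
\[
dN(z)[u]=\frac u\rho-\frac{z\,\E[zu]}{\rho^3},\qquad
d^2N(z)[u,u]=-\frac{2u\,\E[zu]+z\nD u^2}{\rho^3}+\frac{3z\,(\E[zu])^2}{\rho^5}.
\]
The first operator is self-adjoint, with eigenvalues $1/\rho$ and $\varepsilon/\rho^3$. The second expression has norm at most $6\nD u^2/\rho^2$. For a layer, sum over the neurons and use $(\sum_j\nD{u_j}^4)^{1/2}\le\nD u^2$.
\end{proof}

\begin{lemma}\label{lem:init}
Let $\tau\le1$. There are constants $\mu=\mu(L,\varepsilon)>0$ and $K=K(L,C,\varepsilon)$ such that the closed set $\cR$ of parameters satisfying
\[
\norm{W_2},\dots,\norm{W_L},\norm A\le K,\qquad \max_{0\le l\le L}s(h_l)\le K\sqrt{\tau m},\qquad \norm{\E h_L-\mu\one}\le K\sqrt{\tau m}
\]
has $\gamma(\cR)\ge1/2$.
\end{lemma}
\begin{proof}
Each of the $L$ listed matrices has expected operator norm at most $2$. By Markov's inequality, all of these norms are at most $8L$ with probability at least $3/4$.

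Call a centered function $u$ \textit{$(q,e)$-flat} if there is a function $u^*$ such that
\[
\norm{u^*}^2=qm\ \text{at every sample},\qquad \nD{u-u^*}\le e\sqrt m,\qquad \norm{\E u^*u^{*\top}}_F\le em .
\]
Such a function has $s(u)\le(\sqrt e+e)\sqrt m$. We will also use
\begin{equation}\label{eq:hs}
\norm{\E uu^\top-\E ww^\top}_F\le\nD{u-w}(\nD u+\nD w).
\end{equation}
Projecting $x$ onto the sphere of radius $\sqrt m$ and applying \eqref{eq:hs} shows that $x$ is $(1,4\tau)$-flat.

Suppose that $u=\Pi h_{l-1}$ is $(q,e)$-flat, where $q>0$ is a constant and $m^{-1/2}\le e\lesssim\tau$. Condition on the earlier layers and write $W=W_l$. Define
\[
z^*=Wu^*,\qquad \rho^2=\varepsilon+q,\qquad \mu_l=\frac1\rho\sqrt{\frac q{2\pi}},\qquad v=\frac{\relu(z^*)}\rho-\mu_l\one .
\]

We first compare $h_l$ with $\mu_l\one+v$. We have $\E_W\nD{z_l-z^*}^2=\nD{u-u^*}^2\le e^2m$. Each $\nD{z_j^*}^2$ is a Gaussian quadratic form with mean $q$ and variance at most $2e^2$. Moreover,
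\[
\nD{N(z^*)_j-z_j^*/\rho}\le\big|\nD{z_j^*}^2-q\big|/\rho^2 .
\]
With Lemma~\ref{lem:norm}, these bounds give
\begin{equation}\label{eq:ideal}
\E_W\nD{h_l-\mu_l\one-v}^2\lesssim e^2m .
\end{equation}

At each sample, the coordinates of $v$ are independent. They have mean zero, bounded fourth moments, and variance $q_+=(\frac12-\frac1{2\pi})q/\rho^2$. For two samples, let $t$ be the cosine between the corresponding values of $u^*$. Then $\E_W[v_jv_j']=(q/\rho^2)(k(t)-a_0)$. Flatness and $\E u=0$ give
\[
\E t^2=\frac{\norm{\E u^*u^{*\top}}_F^2}{(qm)^2}\lesssim e^2,\qquad \E t=\frac{\norm{\E u^*}^2}{qm}\lesssim e^2 .
\]
Since $|k(t)-a_0-a_1t|\le t^2/2$, we obtain
\begin{equation}\label{eq:v}
\begin{aligned}
\E_W\norm{\E v}^2&=\E\,\E_W\langle v,v'\rangle\lesssim e^2m,\\
\E_W\norm{\E vv^\top}_F^2&=\E\,\E_W\langle v,v'\rangle^2\lesssim m^2\E t^2+m\lesssim e^2m^2 .
\end{aligned}
\end{equation}
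Let $v^*$ be a nearest point to $v$ on the sphere of radius $\sqrt{q_+m}$. Then $\norm{v-v^*}\le|\norm v^2-q_+m|/\sqrt{q_+m}$, so $\E_W\nD{v-v^*}^2\lesssim1\le e^2m$.

Apply Markov's inequality to this bound and to \eqref{eq:ideal} and \eqref{eq:v}, and then use \eqref{eq:hs}. With conditional probability at least $1-1/(4L)$, the function $\Pi h_l$ is $(q_+,O(e))$-flat with witness $v^*$, and $\norm{\E h_l-\mu_l\one}\lesssim e\sqrt m$. Induction over the layers and a union bound prove the lemma with $\mu=\mu_L$.
\end{proof}

\begin{lemma}\label{lem:kappa}
Let $\xi=\min_{c\ne c'}\E[1_{\{y=c\}}\,p_cp_{c'}]>0$. Then $\kappa\ge\xi^2/C$. If the labels are $\alpha$-noisy and $\cL\le\Lambda$, then $\xi\ge\frac\alpha2e^{-2\Lambda/\alpha}$.
\end{lemma}
\begin{proof}
Let $u\perp\one$ be a unit vector in $\R^C$. First,
\[
u^\top(\E\Gamma)u=\sum_{c<c'}\E[p_cp_{c'}](u_c-u_{c'})^2\ge\xi C\ge\xi^2/C .
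\]
Next, $u^\top Mu$ is the variance under $\pi$ of the numbers $b_c=\E[\sum_jp_j(u_j-u_c)\mid y=c]$. Let $c$ maximize $u_c$ and let $c'$ minimize it, so that $u_c-u_{c'}\ge C^{-1/2}$. Then $\pi_cb_c\le-\xi C^{-1/2}$ and $\pi_{c'}b_{c'}\ge\xi C^{-1/2}$. If the mean of $b$ is nonnegative, class $c$ contributes at least $\pi_cb_c^2\ge\xi^2/C$ to the variance. Otherwise class $c'$ does.

For $\alpha$-noisy labels, $\alpha\,\E\sum_c(-\log p_c)\le\Lambda$. By Markov's inequality, $\prod_cp_c\ge e^{-2\Lambda/\alpha}$ on a set of inputs of mass at least $1/2$. On that set every product $p_cp_{c'}$ with $c\ne c'$ obeys the same lower bound, and every label has conditional probability at least $\alpha$.
\end{proof}

\end{document}
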